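# Efficient Local Polynomial Estimation With Autocorrelated Errors and Feedback to the Regressors

Claude

*Autonomous unpublished manuscript*

---

Xiao, Linton, Carroll, and Mammen (2003) showed that prewhitening lowers the variance of a local polynomial regression estimator when the errors form a linear process independent of the regressors. We allow the regressors to depend on past errors, and we lower the variance to the information bound. The error filter is unknown and may have infinite order, with geometrically decaying coefficients. The innovations are iid with an unknown law. Under mixing, moment, smoothness, and identification conditions, and with bounded joint densities for pairs of regressors, our estimator is asymptotically normal at almost every design point and has the usual bias. When the innovations have finite Fisher information, no regular estimator with that bias does better, even if the filter and the innovation law are known. The theory covers nonlinear first-order autoregression with autocorrelated errors, where ordinary smoothing is generally inconsistent.

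KEY WORDS: Adaptive estimation; Efficiency bound; Lagged dependent variable; Linear process; Prewhitening.

---

## 1. INTRODUCTION

Let $(X_t,Y_t)\in\mathbb R^d\times\mathbb R$, $t=1,\dots,T$, be observations from the stationary model

$$Y_t=m(X_t)+u_t,\qquad a(L)u_t=\sum_{j\ge0}a_ju_{t-j}=\varepsilon_t,\qquad a_0=1. \tag{1}$$

Here $L$ is the lag operator, and the $\varepsilon_t$ are iid with mean 0, variance $\sigma^2$, and Fisher information for location $J\le\infty$. The smooth function $m$, the filter $a$, and the law of $\varepsilon_t$ are unknown. We wish to estimate $m(x)$.

Suppose first that $\{X_t\}$ and $\{u_t\}$ are independent. The variance of the ordinary local polynomial estimator is then proportional to $\operatorname{var}(u_t)$. Theorem 2 of Xiao, Linton, Carroll, and Mammen (2003) replaces this factor by $\sigma^2$. Their Section 4 suggests that combining all lags would give $\sigma^2/\|a\|^2$, where $\|a\|^2=\sum_ja_j^2$. They also point out that their method does not apply when $X_t$ contains a lagged response. Its pilot smoother then estimates $m(x)+E(u_t\mid X_t=x)$.

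The closest later work is that of Linton and Mammen (2008) and Geller and Neumann (2018). The former obtain the factor $\sigma^2/\|a\|^2$ from an integral equation. They work with martingale difference innovations, but their filter is parametric and their criterion is least squares. The latter use both leads and lags of the residuals, with no structural model for the errors. They allow some dependence between regressors and errors, but their target is the conditional mean of $Y_t$ given $X_t$. Other error models were studied by Su and Ullah (2006), Martins-Filho and Yao (2009), Liu, Chen, and Yao (2010), and Jensen and Koopman (2026). A separate literature replaces the error variance by an inverse Fisher information through an estimated score (Linton and Xiao 2007; Jin, Su, and Xiao 2015; Young, Shah, and Samworth 2026). It does not exploit autocorrelation in the errors.

In this article $X_t$ may depend on the whole past. We construct an estimator whose variance factor is

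$$\frac1{J\|a\|^2}\ \le\ \frac{\sigma^2}{\|a\|^2}\ \le\ \sigma^2. \tag{2}$$

The first inequality is strict unless the innovations are normal, and the second is strict unless the errors are white noise. For $J<\infty$ we prove a matching lower bound. The assumptions are listed in Section 3. They permit unbounded regressors and any dimension and smoothness order. Feedback calls for an identification condition, which for $X_t=Y_{t-1}$ and a positive innovation density holds whenever $m$ is not affine. We know of no earlier pointwise limit theorem for (1) with feedback and an unknown infinite-order filter, and of no earlier estimator shown to attain the left side of (2) pointwise when the errors are autocorrelated.

Several of our tools are borrowed. One-step adaptation on a split sample goes back to Bickel (1982), and the score criterion to Cox (1985). Our correction step is a penalized nonparametric version of the regression of Hatanaka (1974). The proofs use the determinant bound of Lai and Wei (1982) and a representer argument of the kind used for sieves by Chen and Shen (1998).

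Section 2 describes the estimator, and Section 3 gives its limit distribution. Section 4 contains the lower bound, Section 5 evaluates the gains, and Section 6 concludes. Proofs are in the Appendix.

## 2. ESTIMATION METHOD

### 2.1 Motivation and an Infeasible Estimator

Let $K$ be a kernel, $h$ a bandwidth, and $B=x+[-h,h]^d$. Let $z(v)$ list the monomials of degree at most $p$, starting with 1. Put $\mathbf M=\int zz'K$ and $\boldsymbol\Gamma=\int zz'K^2$. The equivalent kernel $K^*$ is the first coordinate of $\mathbf M^{-1}zK$, so that $\int K^{*2}=[\mathbf M^{-1}\boldsymbol\Gamma\mathbf M^{-1}]_{0,0}$, the upper-left entry. Define

$$m_h(x)=\int K^*(v)\,m(x+hv)\,dv .$$

Then $m_h(x)-m(x)$ is the usual asymptotic bias. If $m$ has $p+1$ continuous derivatives, it equals $h^{p+1}\sum_{|k|=p+1}\{\partial^km(x)/k!\}\int v^kK^*+o(h^{p+1})$, as in Xiao et al. (2003).

Adding a function $\varphi$ to $m$ shifts the innovation at date $t$ by $a(L)\varphi(X_t)$. This quantity is known before $\varepsilon_t$ is drawn, so the likelihood score is a martingale even under feedback. Let $f$ and $f_\varepsilon$ be the densities of $X_t$ and $\varepsilon_t$. Put $\psi_*=-f_\varepsilon'/(Jf_\varepsilon)$ if $J<\infty$, and $\psi_*=0$ otherwise. A local scoring step from the true model suggests

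$$\overline m(x)=m_h(x)+\frac{1}{Th^df(x)\|a\|^2}\sum_{t=1}^T\Big\{a(L)K^*\Big(\frac{X_t-x}{h}\Big)\Big\}\psi_*(\varepsilon_t). \tag{3}$$

*Theorem 1.* Under the assumptions of Section 3, at every Lebesgue point $x$ of $f$ with $f(x)>0$,

$$\sqrt{Th^d}\,\{\overline m(x)-m_h(x)\}\Rightarrow N(0,\mathcal V(x)),\qquad \mathcal V(x)=\frac{[\mathbf M^{-1}\boldsymbol\Gamma\mathbf M^{-1}]_{0,0}}{f(x)\,J\,\|a\|^2}.$$

### 2.2 The Estimator

To imitate (3) we need estimates of $a$, of $\psi_*$, and of $m$ at the dates near each visit to $B$. Under feedback, $m$ and $a$ must be estimated together, and both errors enter the final step linearly. Moreover, when $h$ is rate optimal, a pilot for $m$ cannot be expected to converge faster than the final estimator. We therefore correct the pilot so that its weighted averages converge faster.

Let $s$ be the smoothness order of $m$. Set

$$\ell=\log T,\qquad \tau=\lceil\ell^3\rceil,\qquad n=\lfloor T/\ell\rfloor,\qquad R_i=\exp(\ell^{i/6}),\quad i=1,\dots,5,$$

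and write $R=R_3$, $S=R_4$, and $\kappa=1/R_5$. We use four short blocks $I_k=\{(2k-1)n+1,\dots,2kn\}$, $k\le4$, and the main block $I_5=\{9n+1,\dots,T\}$. The average over $t\in I$ is denoted by $\mathbb P_I$.

Let $b$ be the largest power of 2 not exceeding $T^{-1/(2s+d)}/S$. A *cell* is a dyadic cube of side $b$ inside $[-R,R]^d$, and $A_0$ is the union of the cells. Let $\mathcal G$ consist of the functions that vanish off $A_0$ and are polynomials of degree at most $\lceil s\rceil-1$ on each cell. For a function $g$, $\|g\|$ is its Lebesgue $L^2$ norm.

Given a block $I$ and indicators $\iota_t$, a cell is *accepted* if $\mathbb P_I[\iota_tg(X_t)^2]\ge\|g\|^2/R$ for every $g\in\mathcal G$ supported on it. Finally, let $\pi_t(A)=1\{X_t,\dots,X_{t-\tau}\in A\}$. The procedure has five steps.

1. *Joint pilot.* Let $(\hat a,\hat m)$ minimize
$$\sum_{t=n+1-\tau}^{2n}\pi_t(A_0)\,[\bar a(L)\{Y_t-g(X_t)\}]^2 .$$
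Here $g\in\mathcal G$ with $\sup|g|\le S$, and $\bar a$ is a real polynomial of degree at most $\tau$ with $\bar a(0)=1$ and $1/\ell\le|\bar a(\zeta)|\le\ell$ for complex $|\zeta|\le1+1/\ell$. Let $A_1$ be the union of the cells accepted on $I_1$ with $\iota_t=1\{X_t,\dots,X_{t-2\tau}\in A_0\}$. Put $\hat u_t=Y_t-\hat m(X_t)$.

2. *Trimming.* Let $A_2\subset A_1$ be the union of the cells accepted on $I_2$ with
$$\iota_t=1\{X_t,\dots,X_{t-2\tau}\in A_1,\ \max_{1\le j\le2\tau}|\hat u_{t-j}|\le R\}.$$

3. *Correction.* Put $\hat U_t=(\hat u_{t-1},\dots,\hat u_{t-\tau})'$ and $w_t=\pi_t(A_1)(1+|\hat U_t|^2)^{-1/2}$. Let $(\check g,\check\delta)\in\mathcal G\times\mathbb R^\tau$ minimize
$$\mathbb P_{I_3}\big[w_t^2\{\hat a(L)\hat u_t-\hat a(L)g(X_t)-\delta'\hat U_t\}^2\big]+\kappa(\|g\|^2+|\delta|^2).$$
Let $\check m$ be $\hat m+\check g$ clipped to $[-2S,2S]$, and let $\check a(L)=\hat a(L)-\sum_{j=1}^\tau\check\delta_jL^j$.

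4. *Score.* Put $\check\varepsilon_t=\check a(L)\{Y_t-\check m(X_t)\}$, and let $\bar{\mathbb P}$ average over the $t\in I_4$ with $\pi_t(A_2)=1$. Let $\Psi$ be the set of real functions $\psi(y)=\sum_{|k|\le\ell^2}\gamma_ke^{iky/\ell}$ with $\sum|\gamma_k|\le\ell$. Choose $\psi_1\in\Psi$ to minimize the $\bar{\mathbb P}$-variance of $\psi(\check\varepsilon_t)$ subject to $\bar{\mathbb P}\psi'(\check\varepsilon_t)=1$. Call the minimum $\hat\sigma_\psi^2$, and set
$$\hat\psi=\psi_1-\bar{\mathbb P}\{\psi_1(\check\varepsilon_t)-\check\varepsilon_t\}.$$

5. *Local fit.* With $z_t=z((X_t-x)/h)1_B(X_t)$ and $K_t=K((X_t-x)/h)$, define
$$Z_t=\pi_t(A_2\cup B)\,\check a(L)(K_tz_t),\qquad \mathbf H_k=\sum_{t\in I_k}Z_t\{\check a(L)z_t\}',$$
$$\varepsilon_t(\beta)=\check a(L)\{Y_t-\beta'z_t-(\check m1_{B^c})(X_t)\}.$$
Compute
$$\hat\beta=\mathbf H_4^{-1}\sum_{t\in I_4}Z_t\varepsilon_t(0),\qquad \tilde\beta=\hat\beta+\mathbf H_5^{-1}\sum_{t\in I_5}Z_t\hat\psi(\varepsilon_t(\hat\beta)).$$
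The estimator $\tilde m(x)$ is the first coordinate of $\tilde\beta$.

Minimizers are chosen measurably. If a step is undefined, which has probability tending to 0, set $\tilde m(x)=0$.

## 3. MAIN RESULT

Throughout, $C$ and $c$ denote positive constants whose values may change. Let $\mathcal F_{t-1}=\sigma(X_j,\varepsilon_{j-1}:j\le t)$. We make the following assumptions.

1. The process $(X_t,\varepsilon_t)$ is strictly stationary, and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$. Also, $E\varepsilon_t=0$, $\sigma^2>0$, and $E|\varepsilon_t|^\nu<\infty$ for some $\nu>2$.
2. We have $|a_j|\le Ce^{-cj}$, $a(\zeta)\ne0$ for $|\zeta|\le1$, and $u_t=a(L)^{-1}\varepsilon_t$.
3. The process $(X_t,\varepsilon_t)$ is strongly mixing with $\alpha(k)=O(k^{-\gamma})$ for some $\gamma>2$. The densities of $X_0$ and of $(X_0,X_j)$, $j\ne0$, are uniformly bounded, and $E|X_0|^c<\infty$.
4. For some $s>0$, the Hölder norm of order $s$ of $m$ on $[-k,k]^d$ is at most $Ck^C$ for all $k\ge1$. (For integer $s$, the derivatives of order $s-1$ are Lipschitz.)
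5. No nonzero element of the $L^2$-closed linear span of $u_{-1},u_{-2},\dots$ is a function of $X_0$.
6. The kernel is bounded and supported on $[-1,1]^d$, and $\mathbf M$ is nonsingular. With $q=\min(s,p+1)$, we have $Th^d\ge T^c$ and $Th^{2q+d}=O(1)$.
7. Either (a) $Th^{2s+d}=O(T^{-c})$, or (b) the process $(X_t,\varepsilon_t)$ is absolutely regular, at any rate.

Because $f$ may approach 0, we exclude exceptional points whose neighbors in time tend to fall where data are scarce. For $k\ge1$, let $F(k)$ be the set of $y\in[-k,k]^d$ such that $\Pr(X_0\in Q)\ge k^{-d-1}|Q|$ for every dyadic cube $Q\ni y$ of side at most 1. The maximal cubes violating this inequality are disjoint, so

$$\Pr\{X_0\notin F(k)\}\le Ck^{-c}. \tag{4}$$

Call $x$ *admissible* if it is a Lebesgue point of $f$ with $f(x)>0$ and, for all small $h$, all integers $j$, and all $k\ge1$,

$$E(u_j^2\mid X_0\in B)\le C(1+j^2),\qquad \Pr\{X_j\notin F(k)\mid X_0\in B\}\le Cj^2k^{-c}\quad(j\neq0). \tag{5}$$

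*Theorem 2.* Suppose that assumptions 1–7 hold. Then almost every $x$ with $f(x)>0$ is admissible. At every admissible $x$, $\tilde m(x)-\overline m(x)=o_p((Th^d)^{-1/2})$, and hence

$$\sqrt{Th^d}\,\{\tilde m(x)-m_h(x)\}\Rightarrow N\Big(0,\ \frac{[\mathbf M^{-1}\boldsymbol\Gamma\mathbf M^{-1}]_{0,0}}{f(x)\,J\sum_{j\ge0}a_j^2}\Big).$$

The limit is 0 if $J=\infty$. The variance is consistently estimated by $Th^d\,\hat\sigma^2_\psi\,[\mathbf H_5^{-1}(\sum_{I_5}Z_tZ_t')(\mathbf H_5^{-1})']_{0,0}$.

For $J<\infty$ this gives confidence intervals for $m_h(x)$, and for $m(x)$ when $Th^{2q+d}\to0$.

Consider the conditions of Xiao et al. (2003), with compact design support, $m$ extended smoothly beyond it, and a bandwidth as in assumption 6. Their mixing condition implies assumption 3. Independence of regressors and errors gives assumption 5. Their smoothness condition is $s=p+2$, so 7(a) holds. Because their $f$ is bounded away from 0 on its support, (4) implies (5), and every interior point is admissible. In that setting, Theorem 2 keeps their bias and multiplies their variance by $1/(J\sigma^2\|a\|^2)$. Under 7(b), it also permits the bandwidth $h\asymp T^{-1/(2s+d)}$ with $p+1\ge s$, which is rate optimal for the smoothness assumed.

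The next result treats a case that their theorem excludes.

*Corollary 1.* Let $X_t=Y_{t-1}$, let $\varepsilon_t$ have a bounded positive density, and suppose that $m$ is not affine. Suppose that assumptions 1, 2, 4, 6, and 7 and the mixing and moment parts of assumption 3 hold. Then the conclusions of Theorem 2 hold at Lebesgue-almost every $x\in\mathbb R$.

For example, let $a$ have finite order, let $m$ be smooth, bounded, and nonconstant, and let $f_\varepsilon$ also be continuous. Then $Y_t$ is a stable linear autoregression with a bounded perturbation. It is geometrically ergodic (An and Huang 1996), so the mixing conditions, including 7(b), hold.

Assumption 5 cannot simply be dropped. If $X_t=Y_{t-1}$ and $m(y)=\rho y$ with $0<|\rho|<1$, then the same data also satisfy (1) with regression function 0 and filter $(1-\rho L)a(L)$.

## 4. EFFICIENT ESTIMATION

We now show that $\mathcal V(x)$ is the information bound. Let $\Phi$ be the space of smooth functions with compact support in $(-1,1)^d$. For $\varphi\in\Phi$, put

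$$m^\varphi(y)=m(y)+(Th^d)^{-1/2}\varphi((y-x)/h).$$

At the rate-optimal bandwidth, these perturbations have bounded Hölder norm of order $s$. Let $P_{T,\varphi}$ be the law obtained when $m^\varphi$ replaces $m$ from date 1 onward. The filter, the innovation law, the presample history, and the conditional law of $X_t$ given past observations stay fixed. Write $m_h^\varphi(x)=\int K^*(v)m^\varphi(x+hv)\,dv$.

An estimator $\hat\theta$ is *regular* if $\sqrt{Th^d}\{\hat\theta-m_h^\varphi(x)\}$ has the same limit law under $P_{T,\varphi}$ for every $\varphi\in\Phi$. This expresses the requirement that its bias be the local polynomial bias.

*Theorem 3.* Suppose that assumptions 1–7 hold, $x$ is admissible, and $J<\infty$. Estimators may use $a$, $f_\varepsilon$, and the presample history.

(a) The limit law of any regular estimator is the convolution of $N(0,\mathcal V(x))$ with a probability law.

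(b) Every estimator satisfies
$$\sup_{\text{finite }\Phi_0\subset\Phi}\ \liminf_{T\to\infty}\ \max_{\varphi\in\Phi_0}\ Th^d\,E_{T,\varphi}\{\hat\theta-m_h^\varphi(x)\}^2\ge\mathcal V(x).$$

(c) The estimator $\tilde m(x)$ is regular, with limit $N(0,\mathcal V(x))$.

Thus ignorance of the filter and of the innovation law has no first-order cost, and feedback affects the bound only through $f(x)$. The factor $\sigma^2/\|a\|^2$ is efficient exactly when the innovations are normal.

## 5. NUMERICAL RESULTS

Table 1 gives $1/(J\sigma^2\|a\|^2)$, the ratio of our asymptotic variance to that in Theorem 2 of Xiao et al. (2003) when both results apply. The entries come from the formula and are not simulation results. The product $J\sigma^2$ equals 1, 5/4, and 2 for the three innovation laws. An estimator with factor $\sigma^2/\|a\|^2$ achieves the normal column under all three.

*Table 1. Ratio of Asymptotic Variances*

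| Error process | Normal | Student $t_5$ | Laplace |
|---|---|---|---|
| AR(1), coefficient .5 | .800 | .640 | .400 |
| AR(1), coefficient .9 | .552 | .442 | .276 |
| MA(1), coefficient .5 | .750 | .600 | .375 |
| MA(1), coefficient .9 | .190 | .152 | .095 |

## 6. CONCLUSIONS

Under assumptions 1–7, local polynomial estimation in model (1) can reach the information bound without strict exogeneity and without a parametric model for the filter or the innovations. Three limitations remain. Conditional heteroscedasticity is not covered. The bound on pairwise densities, which Xiao et al. (2003) also impose, excludes overlapping regressors such as $(Y_{t-1},Y_{t-2})$. Finally, the sample splits and tuning sequences were chosen for the proofs, and we make no claim about their performance in moderate samples.

## APPENDIX: PROOFS OF THEOREMS

Write $A\lesssim A'$ if $|A|=O_p(T^\epsilon A')$ for every $\epsilon>0$. A quantity is *negligible* if it is $O_p(T^{-C})$ for every $C$. Each $R_{i+1}$ eventually exceeds every power of $R_i$, $R_1$ exceeds every power of $\ell$, and $R_5\lesssim1$. Put

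$$r=(Th^d)^{-1/2},\qquad r_*=T^{-s/(2s+d)}.$$

Then $r+h=O(T^{-c})$, $r_*=O(r)$, and $\dim\mathcal G/n\le S^Cr_*^2$. Under 7(a), $r_*=O(T^{-c}r)$.

Let $a^\tau$ be $a$ truncated at lag $\tau$, and let $u_t^\circ$ be the moving average representation of $u_t$ truncated at lag $\tau$. Both truncation errors are negligible, uniformly in $1\le t\le T$.

Let $\phi=(\phi_Q)_Q$ be a cellwise orthonormal basis of $\mathcal G$, so that $|\phi(y)|\le Cb^{-d/2}$. We identify elements of $\mathcal G$ with their coefficients. Let $m_b\in\mathcal G$ be the cellwise Taylor approximation of $m$. On $A_0$, for large $T$,

$$|m|,\,|m_b|\le S,\qquad |m-m_b|\le\eta:=R^CS^{-s}r_*.$$

We write $\|V\|_I^2=\mathbb P_IV_t^2$, $\|V\|_P^2=EV^2$, and $N=|I|h^d$. A *window variable* $V_t$ is a nonrandom function of $(X_{t+j},\varepsilon_{t+j})_{|j|\le C\tau}$. If $|V_t|\le1$, then mixing gives $\operatorname{var}(\mathbb P_IV_t)\le C\tau/|I|$. For a cube $Q$ with $|Q|\le1$, we also have

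$$\operatorname{var}\{\mathbb P_IV_t1_Q(X_t)\}\le \frac C{|I|}\big\{EV_0^21_Q(X_0)+\tau|Q|^{2-2/\gamma}\big\}\le \frac{C\tau|Q|}{|I|}. \tag{A.1}$$

Indeed, the covariance at lag $k\ge1$ is at most $C|Q|^2$ in absolute value, and it is at most $C\alpha(k-C\tau)$ for $k>C\tau$. Use the first bound up to $k=C\tau+|Q|^{-2/\gamma}$ and the second afterward.

### Proof of Theorem 1

Let $\varphi_1,\varphi_2$ be nonrandom, uniformly bounded functions that vanish off $B$. For an interval $I$ with $|I|\ge n$,

$$\frac1N\sum_{t\in I}\{a(L)\varphi_1(X_t)\}\{a(L)\varphi_2(X_t)\}=f(x)\|a\|^2h^{-d}\int\varphi_1\varphi_2+o_p(1). \tag{A.2}$$

To see this, expand both filters. The term multiplying $a_ia_j$ has $L^1$ norm $O(h^d)$ if $i\ne j$. If $i=j$, then it has mean $f(x)h^{-d}\int\varphi_1\varphi_2+o(1)$ and, by (A.1), variance $O(\tau/N)$. These bounds are uniform, and $\sum|a_j|<\infty$.

The sum in (3) is a martingale with bounded predictable weights, and $E\psi_*(\varepsilon_t)^2=1/J$. The Lindeberg condition holds because $Th^d\to\infty$. The martingale central limit theorem and (A.2) finish the proof. ∎

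### Proof of Theorem 2

By (4), for a small $c>0$ the variable

$$\Xi=\sum_j(1+j^2)^{-1}\Big[u_j^2+\sup_{k\ge1}k^c1\{X_j\notin F(k)\}\Big]$$

is integrable. Lebesgue's differentiation theorem, applied to $f(y)$ and to $E(\Xi\mid X_0=y)f(y)$, gives (5) at almost every $x$ with $f(x)>0$.

Now fix an admissible $x$. Choose $\beta_0$ so that $\beta_0'z((y-x)/h)$ is the Taylor polynomial of $m$ at $x$ of degree $\min(p,\lceil s\rceil-1)$. Let $\varrho$ be the Taylor remainder times $1_B$, so that $\sup|\varrho|=O(h^q)=O(r)$. Put $\chi=(m-\check m)1_{A_2}$. Whenever $\pi_t(A_2\cup B)=1$,

$$\varepsilon_t(\beta)=\varepsilon_t+(\beta_0-\beta)'\check a(L)z_t+\check a(L)\varrho(X_t)+\Delta_t, \tag{A.3}$$

where $\Delta_t=\check a(L)(\chi1_{B^c})(X_t)+(\check a-a)(L)u_t$. Lemmas A.1–A.3 are preparatory. Lemmas A.4–A.6 control $\Delta_t$, and Lemma A.7 treats the score.

*Lemma A.1.* Let $I$ be a block, possibly shifted or lengthened by $O(\tau)$ dates. Let $\varphi\in\mathcal G$ be random, nonnegative, and constant on each cell.

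(a) If $V_t$ is a window variable with $|V_t|\le1$, then $E|(\mathbb P_I-E)V_t\phi(X_t)|^2\le S^Cr_*^2$. The cells for which $(\mathbb P_I-E)V_t\phi_Q\phi_Q'(X_t)$ has norm above $1/(2R)$ have total volume $\lesssim r_*^2$.

(b) We have $\mathbb P_I\varphi(X_t)\le C\int\varphi+O_p(S^Cr_*)\|\varphi\|$.

(c) If $I\in\{I_4,I_5\}$ and $\varphi$ is determined by steps 1–3, then
$$\frac1N\sum_{t\in I}\ \sum_{0\le i\ne j\le\tau}1_B(X_{t-i})\varphi(X_{t-j})=O_p\Big(\tau^2\int\varphi+r_*^2\sup\varphi\Big).$$

*Proof of Lemma A.1.* By (A.1), the coordinates of the vector in (a) have variance at most $C\tau/n$, and the matrix entries have variance at most $C\tau b^{-d}/n$. Summation and Chebyshev's inequality give (a). Part (b) follows from (a) with $V_t=1$ and the Cauchy–Schwarz inequality.

For (c), condition on the history through date $6n$. The conditional probability of $\{X_{t-i}\in B,X_{t-j}\in Q\}$ is at most $Ch^db^d$ plus a nonnegative error of mean at most $4\alpha(\lfloor n/2\rfloor)$. The conditional mean of the sum is therefore at most

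$$C\tau^2\int\varphi+O_p(\tau^2h^{-d}n^{-2}\dim\mathcal G)\sup\varphi.$$

The last coefficient is $\lesssim r^2r_*^2$. Apply the conditional Markov inequality. ∎

Call a random function $g$ that vanishes off $A_0$ *small* if the cellwise supremum $\bar g$ of $|g|$ satisfies $\bar g\le CS$ and $\|\bar g\|\lesssim r_*$. By (b), applied to $\bar g^2$, a small function has $\|g(X)\|_I\lesssim r_*$.

*Lemma A.2.* For $i\in\{1,2\}$, any block $I$, and any indicators $\iota_t$, the rejected cells that meet $F(R_i)$ have total volume at most $R_i^C\,\mathbb P_I(1-\iota_t)+O_p(T^{-c})$.

*Proof of Lemma A.2.* For a nonzero polynomial $g$ of degree at most $k$, where $k\ge1$, the set $\{y\in Q:|g(y)|\le\epsilon\sup_Q|g|\}$ has volume at most $C\epsilon^{1/k}|Q|$ (Brudnyi and Ganzburg 1973). A cell meeting $F(R_i)$ has probability at least $R_i^{-d-1}|Q|$, and $f$ is bounded. Hence $E\phi_Q\phi_Q'(X_0)$ has smallest eigenvalue at least $\mu=R_i^{-C}$, and $\mu R\to\infty$.

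Outside the exceptional cells of Lemma A.1(a), the empirical matrix has smallest eigenvalue at least $\mu/2$. Inserting $\iota_t$ lowers it by at most $Cb^{-d}\mathbb P_I(1-\iota_t)1_Q(X_t)$. Rejection therefore forces $b^d\le C\mu^{-1}\mathbb P_I(1-\iota_t)1_Q(X_t)$. Sum over $Q$. ∎

In step 1, $\mathbb P_{I_1}(1-\iota_t)=O_p(R^{-c})$. Lemma A.2 with $i=2$, Lemma A.1(b), and (4) give, for every block $I$,

$$\int_{A_1^c}f+\mathbb P_I1\{X_t\notin A_1\}=O_p(R_2^{-c}). \tag{A.4}$$

*Lemma A.3.* Put $U_t=(u_{t-1},\dots,u_{t-2\tau})'$. Let $\iota_t$ be a 0–1 window variable with $\Pr(\iota_0=0)=O(R_2^{-c})$. For large $T$, there is a vector of window variables $W_t=\iota_tW_t$ with $|W_t|\le R_1^2$ and $E(W_0\mid X_0)=0$ such that

$$E(e'W_0)^2\le C|e|^2,\qquad E(e'W_0)(e'U_0)\ge c|e|^2\qquad\text{for all }e\in\mathbb R^{2\tau}. \tag{A.5}$$

With probability tending to 1, (A.5) also holds with $\mathbb P_{I_1}$ in place of $E$. For every bounded $g$ and every $e$,

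$$|e|\le C\|\iota_0\{g(X_0)+e'U_0\}\|_P. \tag{A.6}$$

*Proof of Lemma A.3.* The space in assumption 5 is the closed span of $\varepsilon_{-1},\varepsilon_{-2},\dots$. For $V$ in the span of $\{\varepsilon_{-j}:j\ge k\}$, the inequalities of Davydov and Rosenthal give

$$\|E(V\mid X_0)\|_P\le C\alpha(k)^{1/2-1/\nu}(E|V|^\nu)^{1/\nu}\le C\alpha(k)^{1/2-1/\nu}\|V\|_P.$$

Thus $V\mapsto E(V\mid X_0)$ is compact on that space. Its norm is attained, and so it is less than 1 by assumption 5. The spectral density of $u_t$ is bounded above and away from 0. Consequently $E\operatorname{var}(e'U_0\mid X_0)\ge c|e|^2$ and $E(e'U_0)^2\le C|e|^2$.

Let $\bar U_t$ have the coordinates $u^\circ_{t-j}$ clipped at $\pm R_1$. Then $E|U_0-\bar U_0|^2\le C\tau R_1^{2-\nu}=o(1)$. Set

$$\mu(X_0)=E(\bar U_0\mid X_0,\iota_0=1),\qquad W_t=\iota_t\{\bar U_t-\mu(X_t)\},$$

with $\mu=0$ where it is undefined. For $|e|=1$,

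$$E(e'W_0)(e'\bar U_0)=E(e'W_0)^2\ge E\{e'\bar U_0-e'\mu(X_0)\}^2-C\tau R_1^2\Pr(\iota_0=0)\ge c-o(1).$$

Also, $E(e'W_0)^2\le E(e'\bar U_0)^2\le C$. Replacing $\bar U_0$ by $U_0$ gives (A.5). The entries of $\mathbb P_{I_1}W_tW_t'$ and $\mathbb P_{I_1}W_t\bar U_t'$ have variance $\lesssim1/T$, and $\mathbb P_{I_1}|U_t-\bar U_t|^2=o_p(1)$. This gives the empirical version. Finally, $E(e'W_0)(e'U_0)=E[e'W_0\,\iota_0\{g(X_0)+e'U_0\}]$, and Cauchy–Schwarz yields (A.6). ∎

We will twice invert $\hat a$. Let $\hat c$ be the Taylor polynomial of $1/\hat a$ of degree $\tau$. Cauchy's estimate gives $|\hat a_j|,|\hat c_j|\le\ell(1+1/\ell)^{-j}$. Hence the coefficients of $\hat c\hat a-1$ have negligible absolute sum, and $|\hat c|\ge1/(2\ell)$ on the unit circle. For $\delta(L)=\sum_{j=1}^\tau\delta_jL^j$, let $e\in\mathbb R^{2\tau}$ hold the coefficients of $\hat c\delta$. Using Parseval's identity for the last inequality, we obtain

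$$\hat c(L)\{\hat a(L)g(X_t)+\delta(L)u_t\}=g(X_t)+e'U_t+O(T^{-C}\sup|g|),\qquad |\delta|\le2\ell|e|, \tag{A.7}$$

for every $C$.

*Lemma A.4.* We have $|\hat a-a^\tau|+\|(\hat m-m_b)1_{A_1}\|=O_p(S^Cr_*)$.

*Proof of Lemma A.4.* In this proof, sums run over the dates in step 1 with $\pi_t(A_0)=1$. The pair $(a^\tau,m_b)$ is feasible for large $T$, and

$$a^\tau(L)\{Y_t-m_b(X_t)\}=\varepsilon_t+\rho_t,\qquad \max_{t\le T}\pi_t(A_0)|\rho_t|=O_p(\eta).$$

Put $g=m_b-\hat m$ and $\delta=\hat a-a^\tau$. The fitted residual exceeds $\varepsilon_t+\rho_t$ by

$$v_t=\hat a(L)g(X_t)+\delta(L)\{Y_t-m_b(X_t)\}=\vartheta'P_t.$$

Here $P_t$ stacks $Y_{t-1},\dots,Y_{t-\tau},\phi(X_t),\dots,\phi(X_{t-\tau})$. It is predictable, and $|\vartheta|\lesssim1$.

Let $\Sigma_t=\sum_{i\le t}P_i\varepsilon_i$ and $\Omega_t=\mathrm{Id}+\sum_{i\le t}P_iP_i'$. At each date in the sum,

$$E(\Sigma_t'\Omega_t^{-1}\Sigma_t\mid\mathcal F_{t-1})\le\Sigma_{t-1}'\Omega_{t-1}^{-1}\Sigma_{t-1}+\sigma^2P_t'\Omega_t^{-1}P_t,$$

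and $P_t'\Omega_t^{-1}P_t\le\log(\det\Omega_t/\det\Omega_{t-1})$. Because $E\operatorname{tr}\Omega_{2n}\le T^C$, Jensen's inequality gives $E\Sigma_{2n}'\Omega_{2n}^{-1}\Sigma_{2n}\le C\ell\tau\dim\mathcal G$. By minimality,

$$\sum v_t^2\le2\Big(|\vartheta|^2+\sum v_t^2\Big)^{1/2}(\Sigma_{2n}'\Omega_{2n}^{-1}\Sigma_{2n})^{1/2}+2\Big(\sum v_t^2\sum\rho_t^2\Big)^{1/2}.$$

Hence $n^{-1}\sum v_t^2=O_p(S^Cr_*^2)$.

Let $\iota_t$ be as in step 1, let $I=I_1$, and put $\xi_t=\iota_t\{g(X_t)+e'U_t\}$. Because $Y_t-m_b(X_t)=u_t+O(\eta)$ on $A_0$, (A.7) gives $\|\xi\|_I=O_p(S^Cr_*)$. By Lemma A.3, with probability tending to 1,

$$c|e|^2\le C|e|\,\|\xi\|_I+|e|\,|\mathbb P_IW_tg(X_t)|. \tag{A.8}$$

Acceptance gives $\|g1_{A_1}\|\le R^{1/2}\|\iota g(X)\|_I$. By Lemma A.1(a), the part of the last average with $X_t\in A_1$ is therefore $\lesssim r_*\|\iota g(X)\|_I$. By (A.4) and Cauchy–Schwarz, the remaining part is $O_p(R_1^2R_2^{-c})\|\iota g(X)\|_I$. Also,

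$$\|\iota g(X)\|_I\le\|\xi\|_I+O_p(\tau^{1/2})|e|.$$

Thus (A.8) implies $|e|=O_p(\|\xi\|_I)$. The bounds on $\delta$ and $g1_{A_1}$ follow. ∎

In particular, $(m-\hat m)1_{A_1}$ and $(m_b-\hat m)1_{A_1}$ are small. By (A.4) and Markov's inequality, the indicators of step 2 satisfy $\mathbb P_{I_2}(1-\iota_t)=O_p(R_2^{-c})$. Let $E_2$ be the union of the cells that meet $F(R_1)$ and lie outside $A_2$. Lemma A.2 with $i=1$, Lemma A.1(b), and (4) give

$$|E_2|=O_p(R_2^{-c}),\qquad \mathbb P_I1\{X_t\notin A_2\}=O_p(R_1^{-c}). \tag{A.9}$$

*Lemma A.5.* (a) The function $\chi$ is small, and $\sum_j|\check a_j-a_j|\lesssim r_*$.

(b) Assume 7(b). Take any family of at most $\ell^C$ functions $\lambda$ with $|\lambda|\le C$ that are determined by steps 1 and 2. Then
$$\max_\lambda\Big|\int\lambda\chi\Big|+\sum_j|\check a_j-a_j|=O_p(S^{-s/2}r_*).$$

*Proof of Lemma A.5.* Let $g_0=(m_b-\hat m)1_{A_1}$, $\delta_0=\hat a-a^\tau$, and $\theta=(g_0,\delta_0)$. Let $D_t$ stack $w_t\hat a(L)\phi(X_t)$ and $w_t\hat U_t$. Direct substitution gives

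$$w_t\hat a(L)\hat u_t=D_t'\theta+w_t(\varepsilon_t+\tilde\rho_t),\qquad \tilde\rho_t=\rho_t-\delta_0(L)g_0(X_t).$$

Because $g_0$ is small and $|\delta_0|\lesssim r_*$, we have $\|w\tilde\rho\|_{I_3}=O_p(\eta)$. With $\hat{\mathbf G}=\mathbb P_{I_3}D_tD_t'$, the error $\omega=(\check g,\check\delta)-\theta$ solves

$$(\hat{\mathbf G}+\kappa)\omega=\mathbb P_{I_3}D_tw_t(\varepsilon_t+\tilde\rho_t)-\kappa\theta. \tag{A.10}$$

The vector $D_tw_t$ is predictable and has squared length at most $\ell^Cb^{-d}$. Therefore

$$|\omega|\le\kappa^{-1}|\mathbb P_{I_3}D_tw_t\varepsilon_t|+\kappa^{-1/2}\|w\tilde\rho\|_{I_3}+|\theta|\lesssim r_*.$$

Write $\omega=(\omega_g,\omega_\delta)$. Then $\check a=a^\tau-\omega_\delta$, and $\hat m+\check g=m_b+\omega_g$ on $A_1$. Hence $|\chi|\le\min(3S,|\omega_g|+\eta)$, which proves (a).

For (b), we use absolute regularity as follows. The joint law of the outputs of earlier steps and of the pairs $(X_t,\varepsilon_t)$ at least $n/2$ dates later is within $o(1)$, in total variation, of the product of their laws. To prove a bound in probability, we may therefore treat those outputs as *frozen*, that is, nonrandom and satisfying the bounds already proved. We also replace $u_t$ by $u_t^\circ$ in $\hat u_t$. This changes $D_t$ and $w_t$ negligibly, because they are Lipschitz in $\hat U_t$ with constants at most $T^C$. With frozen outputs they are then window variables. Put $\mathbf G=ED_0D_0'$ and $\|\vartheta\|_*^2=\vartheta'(\mathbf G+\kappa)\vartheta$.

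First, we bound $\|\cdot\|_*$ from below. Let $\iota_t^\circ$ be the indicator of step 2 computed with $u_t^\circ$ and threshold $2R$. With probability tending to 1, it dominates the original indicator throughout $I_2$. Let $A^*$ be the union of the cells in $A_2$ for which $E\iota_0^\circ\phi_Q\phi_Q'(X_0)$ has smallest eigenvalue at least $1/(2R)$. Lemma A.1(a), with step 1 frozen, gives $|A_2\setminus A^*|\lesssim r_*^2$. By (A.4) and Lemma A.4, $\Pr(\iota_0^\circ=0)=O(R_2^{-c})$.

If $\iota_0^\circ=1$, then $w_{-k}\ge R^{-2}$ for $0\le k\le\tau$. Thus, for any $\vartheta=(g,\delta)$, stationarity and (A.7) give

$$\|\iota_0^\circ\{g(X_0)+e'U_0\}\|_P\le R^C\|\vartheta\|_*+o(|e|).$$

The last term comes from replacing $\hat u$ by $u$ on $A_1$, using Lemma A.4. The error in (A.7) is absorbed because $\sup|g|\le Cb^{-d/2}\kappa^{-1/2}\|\vartheta\|_*$. Now (A.6) yields $|e|+\|\iota_0^\circ g(X_0)\|_P\le R^C\|\vartheta\|_*$, and hence

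$$|\delta|+\|g1_{A^*}\|\le R^C\|\vartheta\|_*. \tag{A.11}$$

Second, we construct a bounded representer. Let $\Lambda'\vartheta$ be either $\int_{A^*}\lambda g$ or a coordinate of $\delta$. Put $\theta^*=(g^*,\delta^*)=(\mathbf G+\kappa)^{-1}\Lambda$. Because $\|\theta^*\|_*^2=\Lambda'\theta^*$, (A.11) gives

$$\|\theta^*\|_*\le R^C,\qquad |\theta^*|\le\kappa^{-1/2}R^C.$$

The rows of $(\mathbf G+\kappa)\theta^*=\Lambda$ that belong to a cell $Q$ read

$$\Big\{\kappa+\sum_i\hat a_i^2Ew_0^2\phi_Q\phi_Q'(X_{-i})\Big\}\theta_Q^*=\Lambda_Q-\sum_{i\ne j}\hat a_i\hat a_jEw_0^2\phi_Q(X_{-i})g^*(X_{-j})-\sum_i\hat a_iEw_0^2\phi_Q(X_{-i})\hat U_0'\delta^*.$$

The densities in assumption 3 are bounded, $\int|g^*|\lesssim1$, and $w_0|\hat U_0|\le1$. The right side is therefore $\lesssim b^{d/2}$, uniformly in $Q$. The matrix on the left is at least $\kappa$ times the identity, so $\sup|g^*|\lesssim1$. Thus $V_t=D_t'\theta^*$ is a window variable with $\sup|V_t|\lesssim1$ and $\|V_0\|_P\le R^C$. By Lemma A.1(a) and the variance bound preceding (A.1),

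$$E|(\hat{\mathbf G}-\mathbf G)\theta^*|^2=E|(\mathbb P_{I_3}-E)D_tV_t|^2\lesssim r_*^2.$$

Third, (A.10) gives

$$\Lambda'\omega=\mathbb P_{I_3}V_tw_t\varepsilon_t+\mathbb P_{I_3}V_tw_t\tilde\rho_t-\kappa\theta^{*\prime}\theta-\omega'(\hat{\mathbf G}-\mathbf G)\theta^*.$$

The first term is a martingale average of order $R^Cn^{-1/2}$. The second is at most $\|V\|_{I_3}\|w\tilde\rho\|_{I_3}=O_p(R^C\eta)$. The third is $O_p(\kappa^{1/2}S^Cr_*)$, and the fourth is $\lesssim r_*^2$. Each is $O_p(S^{-2s/3}r_*)$. The random factors that depend on $\Lambda$ were bounded in mean square, so summing over $\ell^C$ choices of $\Lambda$ costs only a power of $\ell$. This proves the bound for $\check a$.

Finally, on $A_2$ the clipping changes $m_b+\omega_g$ by at most $(|\omega_g|-S)_+\le\omega_g^2$. Hence

$$\Big|\int\lambda\chi\Big|\le\Big|\int_{A^*}\lambda\omega_g\Big|+C|A_2\setminus A^*|^{1/2}|\omega|+C|\omega|^2+R^C\eta,$$

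which completes (b). ∎

*Lemma A.6.* Let $I\in\{I_4,I_5\}$ and $\pi_t=\pi_t(A_2\cup B)$.

(a) For $\varphi$ as in (A.2), $N^{-1}\sum_I\{\pi_t\check a(L)\varphi(X_t)-a(L)\varphi(X_t)\}^2=o_p(1)$.

(b) We have $\max_I|Z_t|+N^{-1}\sum_I|Z_t|=O_p(1)$ and $N^{-1}\sum_I|Z_t|\Delta_t^2\lesssim r_*^2$.

(c) For $I=I_5$, $N^{-1}\sum_IZ_t\Delta_t=o_p(r)$.

*Proof of Lemma A.6.* In (a), replacing $\check a$ by $a$ costs $o_p(1)$ by Lemma A.5(a). Apart from a negligible term, removing $\pi_t$ costs at most

$$\frac CN\sum_{t\in I}\ \sum_{0\le i\ne j\le\tau}1_B(X_{t-i})\big[1\{X_{t-j}\notin F(R_1)\}+1_{E_2}(X_{t-j})\big].$$

This is $O_p(\tau^4R_1^{-c})=o_p(1)$ by (5), (A.9), and Lemma A.1(c).

For (b), note that $|Z_t|\le C\sum_i|\check a_i|1_B(X_{t-i})$, which gives the first claim. Up to a negligible term,

$$\Delta_t^2\le 2|\check a|^2\sum_{j=0}^\tau(\chi^21_{B^c})(X_{t-j})+2|\check a-a^\tau|^2\sum_{j=1}^\tau u_{t-j}^2.$$

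On multiplication by $1_B(X_{t-i})$, the term $j=i$ of the first sum vanishes. Apply Lemma A.1(c) with $\varphi=\bar\chi^2$ to that sum, and apply (5) to the second.

Under 7(a), part (c) follows from (b) by Cauchy–Schwarz, because $r_*=O(T^{-c}r)$. Now assume 7(b). By (5) and Lemma A.5(b), the contribution of $(\check a-a)(L)u_t$ is $O_p(\ell^CS^{-s/2}r_*)=o_p(r)$. The rest is $\sum_{i\ne j}\check a_i\check a_j\Theta_{ij}$, where

$$\Theta_{ij}=\frac1N\sum_{t\in I_5}\pi_tK_{t-i}z_{t-i}(\chi1_{B^c})(X_{t-j}).$$

Freeze steps 1–3. By (A.1), each coordinate of $\Theta_{ij}$ has variance at most

$$CN^{-1}\{\|\chi\|^2+\tau S^2h^{d(1-2/\gamma)}\}=O(T^{-c}r^2).$$

The mean of $\Theta_{ij}$ is $\int\lambda_{ij}\chi$, where $\lambda_{ij}$ is the density of the vector measure

$$A\mapsto h^{-d}E\{\pi_0K_{-i}z_{-i}1_{A\setminus B}(X_{-j})\}.$$

This density is bounded by assumption 3, and it depends on the data only through $A_2$. Lemma A.5(b) shows that the means are uniformly $O_p(S^{-s/2}r_*)$. Summing over the $O(\tau^2)$ pairs proves (c). ∎

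In the rest of this proof, $E\hat\psi$ and similar expressions integrate over an independent innovation with the function held fixed.

*Lemma A.7.* We have $E\hat\psi\lesssim T^{-1/2}+r_*^2$, $E\hat\psi'-1\lesssim r_*$, $\operatorname{var}(\hat\psi-\psi_*)\to_p0$, and $\hat\sigma_\psi^2\to_p1/J$.

*Proof of Lemma A.7.* By (A.9), step 4 uses $n(1-o_p(1))$ dates. On them, $v_t=\check\varepsilon_t-\varepsilon_t$ is predictable, and $\bar{\mathbb P}v_t^2\lesssim r_*^2$ by Lemma A.5(a).

For $|k|\le2\ell^2$, center $e^{ik\varepsilon_t/\ell}$ at its mean. Sum over these dates, with or without the factor $v_t$, and divide by $n$. The result is a martingale whose predictable variation is at most $C/n$, for all $k$, with probability tending to 1. Stopping and a union bound show that these averages are uniformly $\lesssim T^{-1/2}$.

The functions in $\Psi$ and their first two derivatives are bounded by $\ell^3$. Taylor expansion now gives, uniformly over $\Psi$,

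$$\bar{\mathbb P}\psi(\check\varepsilon_t)-E\psi-(E\psi')\bar{\mathbb P}v_t\lesssim T^{-1/2}+r_*^2,$$

$$|\bar{\mathbb P}\psi'(\check\varepsilon_t)-E\psi'|+|\bar{\mathbb P}\psi^2(\check\varepsilon_t)-E\psi^2|\lesssim r_*.$$

For any law, $1/J$ is the infimum of $E\psi^2$ over smooth, compactly supported $\psi$ with $E\psi'=1$ (Huber 1981, sec. 4.4). Fix such a $\psi$. Take the Fourier series of its $2\pi\ell$-periodic extension, truncated at $|k|\le\ell^2$. This function belongs to $\Psi$ for large $T$, and it and its derivative converge boundedly and pointwise to $\psi$ and $\psi'$. After rescaling by $1+o_p(1)$, it is feasible in step 4. Hence $\operatorname{var}\hat\psi=\hat\sigma^2_\psi+o_p(1)\le1/J+o_p(1)$.

The constraint gives $E\hat\psi'-1\lesssim r_*$. Because $\bar{\mathbb P}\check\varepsilon_t=\bar{\mathbb P}v_t+O_p(n^{-1/2})$, the centering gives $E\hat\psi\lesssim T^{-1/2}+r_*^2$. Finally, integration by parts gives

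$$0\le\operatorname{var}(\hat\psi-\psi_*)=\operatorname{var}\hat\psi-2E\hat\psi'/J+1/J\le o_p(1),$$

where the identity is trivial if $J=\infty$. This proves the last two claims. ∎

We can now finish the proof of Theorem 2. By (A.2) and Lemma A.6(a), on either of the last two blocks,

$$N^{-1}\mathbf H_k\to_pf(x)\|a\|^2\mathbf M,\qquad N^{-1}\sum Z_tZ_t'\to_pf(x)\|a\|^2\boldsymbol\Gamma. \tag{A.12}$$

On $I_4$, the martingale $\sum Z_t\varepsilon_t$ is $O_p(N^{1/2})$. Thus (A.3) and Lemma A.6(b) give $\hat\beta-\beta_0\lesssim r$.

From now on, sums are over $I_5$. The variable $\tilde\Delta_t=\varepsilon_t(\hat\beta)-\varepsilon_t$ is predictable, and $N^{-1}\sum|Z_t|\tilde\Delta_t^2\lesssim r^2$. Expand

$$\begin{aligned}\hat\psi(\varepsilon_t+\tilde\Delta_t)-\psi_*(\varepsilon_t)-\tilde\Delta_t={}&\{\hat\psi(\varepsilon_t)-E\hat\psi-\psi_*(\varepsilon_t)\}+\{\hat\psi'(\varepsilon_t)-E\hat\psi'\}\tilde\Delta_t\\&+\{E\hat\psi+(E\hat\psi'-1)\tilde\Delta_t\}+O(\ell^3\tilde\Delta_t^2).\end{aligned}$$

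Multiply by $Z_t/N$ and sum. By Lemma A.7, the first two terms give martingales with predictable variations $o_p(r^2)$ and $\lesssim r^4$. The last two give sums that are $\lesssim T^{-1/2}+r^2$. All four are $o_p(r)$. By (A.3) and Lemma A.6(c),

$$\tilde\beta-\beta_0=\mathbf H_5^{-1}\sum Z_t\{\psi_*(\varepsilon_t)+\check a(L)\varrho(X_t)\}+o_p(r).$$

Apply (A.2) with $\varphi_2=\varrho/r$, together with Lemma A.6(a). The first coordinate of the term containing $\varrho$ is then

$$\int K^*(v)\varrho(x+hv)\,dv+o_p(r)=m_h(x)-m(x)+o_p(r).$$

In the martingale term, Lemma A.6(a) lets us replace $Z_t$ by $a(L)(K_tz_t)$ at cost $o_p(r)$. The dates $t\le9n$ contribute variance $O(r^2/\ell)$ to (3). Hence (A.12) gives $\tilde m(x)=\overline m(x)+o_p(r)$. Theorem 1 supplies the limit law, and (A.12) and Lemma A.7 give consistency of the variance estimator. ∎

### Proof of Corollary 1

Given $\mathcal F_{t-1}$, $Y_t$ has a density that is a translate of $f_\varepsilon$. The densities in assumption 3 are therefore bounded, and $f>0$. It remains to check assumption 5.

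Let $\mathcal H$ be the closed span of $1,\varepsilon_0,\varepsilon_{-1},\dots$. We claim that $g(Y_0)\in\mathcal H$ forces $g$ to be affine almost everywhere. Write $Y_0=\mu+\varepsilon_0$ and $g(Y_0)=V+e_0\varepsilon_0$, where $(\mu,V)$ is independent of $\varepsilon_0$. By Fubini's theorem and positivity of $f_\varepsilon$, there is a value of $(\mu,V)$ for which $g(\mu+y)=V+e_0y$ for almost every $y$. This proves the claim.

If assumption 5 fails, then some nonzero $g(Y_0)$ with mean 0 lies in $\mathcal H$. This $g$ is affine and nonconstant, so $Y_0\in\mathcal H$. By stationarity, $m(Y_0)=Y_1-u_1$ lies in $\mathcal H+\mathbb R\varepsilon_1$. It is independent of $\varepsilon_1$, so it lies in $\mathcal H$. The claim and the continuity of $m$ make $m$ affine, a contradiction. ∎

### Proof of Theorem 3

Put $d_t=r\sum_{0\le j<t}a_j\varphi((X_{t-j}-x)/h)$. The conditional laws of the regressors cancel from the likelihood ratio, so

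$$\log\frac{dP_{T,\varphi}}{dP_{T,0}}=\sum_{t=1}^T\log\frac{f_\varepsilon(\varepsilon_t-d_t)}{f_\varepsilon(\varepsilon_t)}.$$

We use the following standard expansion (Swensen 1985; Drost, Klaassen, and Werker 1997). Suppose that $J<\infty$ and that the $d_t$ are predictable and uniformly $o(1)$, with $\sum Ed_t^2=O(1)$ and $\sum d_t^2\to_p\varsigma^2$. Then the sum above equals

$$J\sum d_t\psi_*(\varepsilon_t)-J\varsigma^2/2+o_p(1).$$

Here $|d_t|\le Cr$ and $Ed_t^2\le C/T$, and (A.2) gives $\varsigma^2=f(x)\|a\|^2\int\varphi^2$. By the martingale central limit theorem, the experiments are locally asymptotically normal with inner product $Jf(x)\|a\|^2\int\varphi_1\varphi_2$.

The target satisfies $\{m_h^\varphi(x)-m_h(x)\}/r=\int K^*\varphi$. Because $\Phi$ is dense in $L^2([-1,1]^d)$, this functional has squared norm $\mathcal V(x)$. Parts (a) and (b) are now the convolution and local asymptotic minimax theorems (van der Vaart and Wellner 1996, thms. 3.11.2 and 3.11.5).

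By Theorem 2, (3), and (A.2), the variable $\{\tilde m(x)-m_h(x)\}/r$ and the log-likelihood ratio are jointly asymptotically normal under $P_{T,0}$, with covariance $\int K^*\varphi$. Le Cam's third lemma gives (c). ∎
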